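# A Birthday Law for Identifying Populations of Preferences from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ideal point model, $T$ pairwise comparisons cut $\mathbb R^d$ into regions, and one answer per user reveals only the mass on each side of each cut. For $d\ge2$ these numbers can fail to determine the masses of the regions, even for a population with two types of users. We ask how many types a *typical* population can have before the first ambiguity appears. For $k$ random types and $T$ independent random pairs, we show that the probability of identifiability is $\exp(-\gamma k^2/T)+o(1)$, with an explicit constant $\gamma$. The obstruction is a birthday coincidence: two types border the same hyperplane from opposite sides. Past this threshold, identification fails slowly. For equally weighted types, the set of distributions that fit the data has total variation diameter $(2\gamma+o(1))k/T$ up to $k=T/\mathrm{polylog}\,T$, and diameter tending to 1 when $k\gg T$. The competing distributions are not assumed to be sparse. When all pairs of $m$ Gaussian items are queried, the threshold for identifiability is $k=m$, up to logarithmic factors.

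## 1 INTRODUCTION

Surveys and recommendation platforms often get a single answer from each person, stating which of two items that person likes more. In the ideal point model (Coombs, 1950), a person is a point of $\mathbb R^d$ and picks the closer item. Putting one pair to many people therefore measures the mass of the population in one halfspace.

Tatli, Chen and Vinayak (2024) asked whether such measurements determine the mass of every region formed by the bisectors of the queried pairs. They do when $d=1$. For $d\ge2$, those authors exhibit a population on two regions that is not identifiable, and observe that existing guarantees for binary sensing matrices cover only one region. They also show that identifiability holds if the occupied regions span a simplicial face of a certain polytope.

How often is that condition met? Their counterexample places two types in special positions. It leaves open whether ordinary populations become ambiguous with three types or with nearly $T$, and how much mass is affected when they do.

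**Goal:** Find the number of types at which a typical population stops being identifiable, and the amount of ambiguity beyond that point.

**Our contribution:** For every fixed $d\ge2$ we prove the following.

- Up to $k=T/\mathrm{polylog}\,T$ types, every population that fits the data puts exactly the right mass within distance $\mathrm{polylog}(T)/T$ of every type (Theorem 4.1).
- Exact identifiability is lost much earlier, at $k\asymp\sqrt T$ in every dimension, and we find its limiting probability (Theorem 4.2).
- Between these two scales we find the total variation diameter of the identified set, including its leading constant (Theorem 4.3). Tatli et al. list the size of this set as an open problem.
- If all pairs of $m$ Gaussian items are queried, the threshold is $m$ up to logarithmic factors (Theorem 5.1).

## 2 PROBLEM SETUP

Fix $d\ge2$. Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $B(x,s)$ denote a closed ball. We write the hyperplane $\{x:\theta\cdot x=t\}$ as $h=(\theta,t)\in S^{d-1}\times\mathbb R$. A user at $x$ answers a pair with bisector $h$ by
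$$\psi_x(h)=\mathbf 1\{\theta\cdot x>t\}.$$
Given bisectors $h_1,\dots,h_T$, a probability measure $\mu$ produces the data $q_i(\mu)=\int\psi_x(h_i)\,d\mu(x)$.

**Population:** The types $x_1,\dots,x_k$ are drawn independently from a fixed bounded density $\rho$ supported in $B(0,1)$. They are independent of the queries. The population is $\mu^\star=\sum_jw_j\delta_{x_j}$, with arbitrary positive weights summing to 1. Let $R_j$ be the open region containing $x_j$, let $\mathbf p^\star$ list the masses of all regions, and put $\mathbf q^\star=\mathbf q(\mu^\star)$.

**Identified set:** Let $\mathbf H$ be the binary matrix whose columns are the answer vectors of the regions. Define
$$\mathcal I=\{\mathbf p\ge0:\ \mathbf 1^\top\mathbf p=1,\ \mathbf H\mathbf p=\mathbf q^\star\}.$$
We call $\mathbf p^\star$ *identifiable* if $\mathcal I=\{\mathbf p^\star\}$. Equivalently, the columns of $R_1,\dots,R_k$ are the vertices of a simplicial face of $\mathrm{conv}(\mathbf H)$ (Kueng and Tropp, 2021; Tatli et al., 2024). We regard a vector $\mathbf p$ as a measure by placing each region's mass at an interior point.

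**Queries:** Except in Section 5, the $h_i$ are i.i.d. with a density $\varphi$ with respect to $d\sigma\,dt$. We assume that $\varphi$ is continuous and positive on $\Lambda=S^{d-1}\times[-2,2]$. For example, pairs of independent standard Gaussian items give $\varphi=\pi^{-1/2}e^{-t^2}$.

We write $L=\log T$. "With high probability" means with probability tending to 1 as $T\to\infty$.

## 3 RELATED WORKS

The closest work is Tatli et al. (2024). The exchange of mass that drives our threshold is the dependence among four columns in their Proposition 3, and our use of Carathéodory's theorem is also theirs. We compute how often the exchange is available and prove that it accounts for almost all the ambiguity. Massimino and Davenport (2021) localize a single ideal point from random comparisons. Ge et al. (2026) study identification of populations of linear utilities when a continuum of queries is available.

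For Gaussian matrices with $T$ rows and polynomially many columns, typical nonnegative vectors are identifiable up to sparsity of order $T/\log T$ (Donoho and Tanner, 2009). We show that $\mathbf H$ has a much lower exact threshold, yet identifies almost all the mass up to a comparable sparsity. Petra and Schnörr (2014) study typical recovery from axis-parallel rays on a grid.

Tanguy et al. (2023) reconstruct discrete measures from random projections. Alberti et al. (2023) recover wavelet-sparse images from a nearly linear number of Radon angles. Both observe an entire projection for each direction, and the latter authors ask what happens if the offset is sampled too. Here each direction supplies one number, although our transform and signal class differ from theirs.

Sparse distributions on rankings can be recovered when each ranking is the only contributor to some observed marginal (Jagabathula and Shah, 2011; Farias et al., 2013). That mechanism is unavailable here, since a halfspace can isolate only an extreme point of the set of types.

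Our proof uses a dual certificate built by the golfing scheme of Gross (2011). Poon et al. (2023) use this scheme to recover separated atoms from smooth random features. Our features are discontinuous, and a certificate that is strict on every unoccupied region typically does not exist once $k\gg\sqrt T$. Lemmas 5–7 are designed to get around this. We also use the representation of smooth functions by ridge steps (Ito, 1991), and a Christoffel function bound in the spirit of Cohen et al. (2013).

## 4 INDEPENDENT PAIRS SETTING

All proofs are in the appendix.

**Localization:** We first show that mass cannot be rearranged over long distances.

**Theorem 4.1.** *(Localization) There is $A=A(d)$ with the following property. Put $r=L^A/T$ and $D_j=B(x_j,r)$, and let $k\le T/L^{5A}$. With high probability the $D_j$ are disjoint and, simultaneously for all weights and all probability measures $\mu$ on $\mathbb R^d$,*
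$$\sum_{j=1}^k|\mu(D_j)-w_j|\le T^3\,\|\mathbf q(\mu)-\mathbf q^\star\|_1 .$$

In particular, no regularizer is needed to learn the weights. Suppose $n_p$ users answer each pair, giving empirical frequencies $\hat{\mathbf q}$. Let $\hat{\mathbf p}$ minimize $\|\mathbf H\mathbf p-\hat{\mathbf q}\|_2$ over probability vectors. Projection onto a convex set is a contraction, so $\mathbb E\|\mathbf H\hat{\mathbf p}-\mathbf q^\star\|_1\le T/(2\sqrt{n_p})$. Polynomially many users therefore suffice.

**Identifiability:** Suppose that $h_i$ separates $x_j$ from $x_l$ and contains a facet of both $R_j$ and $R_l$. Move equal amounts of mass across these two facets, into the adjacent regions. The changes in $q_i$ cancel, and no other hyperplane is crossed. We call this an *exchange*.

To count exchanges, consider for $z\in B(0,1)$ the Poisson process of hyperplanes with intensity $\varphi(\theta,\theta\cdot z)\,d\sigma\,dt$. Let $Z_z$ be its region containing the origin. Define
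$$\omega_z(\theta)=\mathbb E\sup_{y\in Z_z}\theta\cdot y,\qquad
\gamma=\int_\Lambda\Big(\int_{\theta\cdot z=t}\rho(z)\,\omega_z(\theta)\,dz\Big)^2\varphi(\theta,t)\,d\sigma\,dt\in(0,\infty).$$

**Theorem 4.2.** *(Birthday law) If $k^2/T\to\beta\in[0,\infty]$, then*
$$\Pr(\mathbf p^\star\text{ is identifiable})\to e^{-\gamma\beta}.$$

**Size of the identified set:** Let $\operatorname{diam}\mathcal I$ be the largest total variation distance between two members of $\mathcal I$.

**Theorem 4.3.** *(Amount of ambiguity) Let $w_j=1/k$ for all $j$.*

*(i) If $k^2/T\to\infty$ and $k\le T/L^{5A}$, then $(T/k)\operatorname{diam}\mathcal I\to2\gamma$ in probability.*

*(ii) If $k/T\to\infty$, then $\operatorname{diam}\mathcal I\to1$ in probability.*

## 5 ALL PAIRS SETTING

When all pairs of $m$ items are queried, the regions are the rankings that ideal points can induce, and $\mathbf q^\star$ is the table of head-to-head vote shares. The bisectors are now dependent, but the threshold is still close to the square root of their number.

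**Theorem 5.1.** *(All pairs) Query all pairs of $m$ independent standard Gaussian items in $\mathbb R^d$, and let $m\to\infty$.*

*(i) If $k\le m/\log^{5A+1}m$, then $\mathbf p^\star$ is identifiable with high probability.*

*(ii) If $k/m\to\infty$, then with high probability $\mathbf p^\star$ is not identifiable.*

## 6 EXAMPLES

**Uniform hyperplanes:** Suppose $\varphi=\varphi_0$ on $\Lambda$, so that $\omega$ is constant. By the Mecke formula, $F_d=2\varphi_0\omega$ is the mean number of facets of the zero cell of an isotropic Poisson hyperplane process. Let $b_d$ be the density at 0 of one coordinate of $\theta\sim\sigma$. Then $\theta\cdot(x-y)$ has density $b_d/|x-y|$ at 0, and so
$$\gamma=\frac{b_dF_d^2}{4\varphi_0}\iint\frac{\rho(x)\rho(y)}{|x-y|}\,dx\,dy .$$
Thus the density of the types enters only through its Riesz 1-energy.

**The disc:** For $d=2$ we have $b_2=1/\pi$ and $F_2=\pi^2/2$ (see Kabluchko, 2020). Take types uniform in the unit disc, and lines uniform among those meeting $B(0,2)$. The energy is $16/(3\pi)$ and $\varphi_0=1/4$, so $\gamma=4\pi^2/3$. The limiting probability of identifiability passes $1/2$ at $k\approx0.23\sqrt T$.

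## 7 CONCLUSIONS AND FUTURE WORK

With one comparison per user, a typical population has two thresholds. Exact identification ends at about $\sqrt T$ types, because of local exchanges across single hyperplanes. Identification of almost all the mass continues to nearly $T$ types. It remains to locate the second threshold within its logarithmic window, and to find the limit law in the all pairs setting.

# Supplementary Materials

## A Limitations

The results are asymptotic in fixed dimension, and we report no experiments. Answers are noiseless, and the types are independent of the queries. The exponent $A$ and the factor $T^3$ have not been optimized. Theorems 4.3 and 5.1 each leave a polylogarithmic range of $k$ undecided.

## B Proofs

### B.1 Conventions

The constants $c,C>0$ do not depend on $T$ or $k$. We write $X\lessapprox Y$ if $X\le L^{C(d)}Y$ for all large $T$. **The exponent depends only on $d$, and in particular not on $A$.** How large $T$ must be may depend on all fixed parameters. We take $A$ large compared with the finitely many exponents that occur.

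An event holds *overwhelmingly* if it fails with probability $T^{-\omega(1)}$. Our bounds are uniform, so we may intersect polynomially many such events.

Freedman's inequality (1975) concerns a martingale started at 0, with increments bounded by $b$ and total conditional variance at most $v$. It exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2v+2b\lambda))$. Hence it is overwhelmingly $\lessapprox\sqrt v+b$.

Fix a finite $\frac14$-net of $S^{d-1}$. For $e$ in the net, call $\{\theta:|\theta-e|\le\frac14\}$ a *cap*. Every unit vector has inner product at least $7/8$ with all members of some cap. This gives:

**(Enclosure)** Suppose that for each cap we have a hyperplane with $\theta$ in that cap and $0<t-\theta\cdot x<s$. Then every $y$ with $|y-x|\ge8s/7$ is separated from $x$ by one of these hyperplanes.

Consequently, for fixed $x\in B(0,1)$, $s\le1$, and any fixed set of at least $T/2$ of the $h_i$,
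$$\Pr\big(\text{their region containing }x\text{ is not inside }B(x,s)\big)\le Ce^{-cTs}.\tag{1}$$

### B.2 Proof of Theorem 4.1

Let $\Omega=B(0,3/2)$, $n=\lfloor T/L^{2A}\rfloor$ and $\Delta=n^{-1/d}$. Note that $nr\le L^{-A}$.

The uniform law on $\Omega$ is a mixture in which $\rho$ has a fixed positive weight, and $k=o(n)$. We can therefore couple the types with a set $X$ of $n$ independent uniform points of $\Omega$, so that with high probability $X$ contains all the types. Give the other points weight zero. In this subsection $x_j,w_j,D_j$ refer to all $n$ points. Put
$$\delta_j=\tfrac14\min\big(\Delta,\ \min_{l\ne j}|x_j-x_l|\big).$$

**Lemma 1.** *With high probability:*

*(a) $\delta_j\ge1/(nL)$ for all $j$, and every point of $\Omega$ is within $L\Delta$ of $X$.*

*(b) Every ball of radius $2\Delta$, and every slab of width $1/n$, contains at most $L^2$ points of $X$.*

*(c) $\sum_{x_j\in S}1/\delta_j\lessapprox n$ for every slab $S$ of width $2\Delta$.*

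*(d) If $x\in\Omega$ has nearest point $x_j$, then $\sum_{l\ne j}1/|x-x_l|\lessapprox n$.*

*Proof.* Some pair is within $4/(nL)$ with probability at most $Cn^2(nL)^{-d}\to0$. The rest of (a), and (b), hold overwhelmingly by binomial tail bounds and nets of polynomial size.

For (d), every point other than $x_j$ is at distance at least $2/(nL)$ from $x$. By (b), $B(x,s)$ contains $\lessapprox1+ns$ points. Sum over dyadic $s$.

For (c), the points of $\Omega$ within $\Delta$ of $S$ lie in one of polynomially many fixed slabs $S'$ of width $5\Delta$. Fix $S'$ and $\delta=2^{-i}\Delta\ge1/(nL)$. Reveal the points in order. Mark a point if it lies in $S'$ and is within $\delta$ of an earlier point in $S'$. While the revealed points satisfy (b), the next one is marked with conditional probability $\lessapprox n\Delta\delta^d$. So overwhelmingly there are $\lessapprox1+n^2\Delta\delta^d$ marks.

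A point of $S$ with a neighbor within $\delta$ is within $\delta$ of a marked point. By (b), the number of such points obeys the same bound. Therefore
$$\sum_{x_j\in S}\frac1{\delta_j}\lessapprox\frac{n\Delta}{\Delta}+\sum_\delta\frac{1+n^2\Delta\delta^d}{\delta}\lessapprox n.\qquad\square$$

By (a), the $D_j$ are disjoint. From now on, functions of hyperplanes are defined on $\Lambda$, with inner product $\langle a,b\rangle=\int_\Lambda ab\,d\sigma\,dt$. For $x,y\in\Omega$ put $\psi_{xy}=\psi_x-\psi_y$. Then $\|\psi_{xy}\|_1=\|\psi_{xy}\|_2^2\le|x-y|$. Let $V$ be the span of the functions $\psi_{x_jx_l}$.

**Lemma 2.** *There is a linear map $\Gamma$ on $C_c^\infty(\mathbb R^d)$ such that $\langle\Gamma G,\psi_{xy}\rangle=G(x)-G(y)$ for $x,y\in\Omega$, and*
$$\|\Gamma G\|_2^2\le C\|\nabla G\|_2\|\nabla^dG\|_2.\tag{2}$$
*If $G$ is supported in $B(z,2s)$ and $|\partial^\alpha G|\le Ms^{-|\alpha|}$ for $|\alpha|\le d+2$, then*
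$$|\Gamma G(h)|\le CMs^{-1}\big(1+\operatorname{dist}(z,h)/s\big)^{-2}.\tag{3}$$

*Proof.* Fourier inversion in polar coordinates gives
$$G(x)=\int g_\theta(\theta\cdot x)\,d\sigma,\qquad g_\theta(t)=c_d\int_{\mathbb R}|\tau|^{d-1}\hat G(\tau\theta)e^{i\tau t}d\tau.$$
Set $\Gamma G(\theta,t)=g_\theta'(t)$. Integrating in $t$ gives the first identity.

Plancherel's theorem gives $\|\Gamma G\|_2^2\le C\int|\xi|^{d+1}|\hat G|^2$, and Cauchy–Schwarz gives (2).

For (3), rescale to $z=0$, $s=1$. The function $\tau|\tau|^{d-1}\hat G(\tau\theta)$ and its first two weak derivatives in $\tau$ have $L^1$ norm at most $CM$. Integrate by parts twice. $\square$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to 1 on $B(0,1)$ and supported in $B(0,2)$. The bumps $\beta_j(x)=\chi((x-x_j)/\delta_j)$ do not overlap. For $v\in\mathbb R^n$ put $G_v=\sum_jv_j\beta_j$. Apply (3), then apply Lemma 1(c) to successive slabs parallel to $h$. This gives
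$$G_v(x_j)=v_j,\qquad\|G_v\|_\infty\le\|v\|_\infty,\qquad\|\Gamma G_v\|_\infty\lessapprox n\|v\|_\infty.\tag{4}$$

**Lemma 3.** *There is $\kappa\lessapprox n$ such that $|f(h)|^2\le\kappa\|f\|_2^2$ for all $f\in V$ and $h\in\Lambda$.*

*Proof.* Fix $h=(\theta,t)$. Let $G^0(x)=\chi(x)\,\Sigma((\theta\cdot x-t)/\Delta)$, where $\Sigma$ is a smooth step rising from 0 to 1 on $[-1,1]$. By (2), $\|\Gamma G^0\|_2^2\le C\Delta^{-d}=Cn$.

Put $v_j=\psi_{x_j}(h)-G^0(x_j)$. To make the cutoff equal 1 on all of $\Omega$, we use $\chi(x/2)$ in place of $\chi(x)$ in $G^0$, which changes only the constant. Then $|v_j|\le1$, and $v_j=0$ unless $x_j$ is within $\Delta$ of $h$.

Split $G_v$ into $O(L)$ parts according to the dyadic size of $\delta_j$. By (2), a part with $N$ bumps of scale $\delta$ has $\|\Gamma(\cdot)\|_2^2\le CN/\delta$. By Lemma 1(c), $G=G^0+G_v$ satisfies $\|\Gamma G\|_2^2\lessapprox n$.

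Since $G(x_j)=\psi_{x_j}(h)$ for all $j$, we have $f(h)=\langle\Gamma G,f\rangle$ for $f\in V$. Apply Cauchy–Schwarz. $\square$

Next we build a function with a well at every point of $X$.

**Lemma 4.** *With high probability there is a function $W\ge0$ that vanishes on $X$ and satisfies*
$$W(x)\ge\tfrac12\min(\operatorname{dist}(x,X),\Delta)^{1/2}\quad\text{whenever }\operatorname{dist}(x,X)\ge2r.$$
*Moreover, $W(x)-W(y)=\langle a_W,\psi_{xy}\rangle$ on $\Omega$, for some $a_W$ with $\|a_W\|_\infty\lessapprox r^{-1/2}$.*

*Proof.* Fix $s=2^ir\le\Delta$ with $i\ge0$. Put $\chi_j(x)=\chi((x-x_j)/s)$ and $\bar\chi=\mathbb E\chi_j$. Then $|\partial^\alpha\bar\chi|\le C_\alpha n^{-1}s^{-|\alpha|}$. Consider the function-valued martingale
$$\Phi_j=\prod_{l\le j}\frac{1-\chi_l}{1-\bar\chi}.$$
Its increments are $\mathbb E[g_j\mid x_1,\dots,x_{j-1}]-g_j$, where $g_j=\chi_j\Phi_{j-1}/(1-\bar\chi)$. Stop it when the revealed points first violate Lemma 1(b). Overwhelmingly, this never happens.

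Before stopping, at most $L^2$ of the factors $1-\chi_l$ with $l<j$ are nonconstant near any given point. Also, the derivatives of $(1-\bar\chi)^{-j}$ are at most $C_\alpha s^{-|\alpha|}$, since $j\le n$. So (3) applies to $g_j$ with $z=x_j$ and $M\lessapprox1$.

For fixed $h$ it follows that $|\Gamma g_j(h)|\lessapprox1/s$, and that the conditional second moment of $\Gamma g_j(h)$ is $\lessapprox1/s$. By Freedman's inequality, overwhelmingly
$$|\Gamma(\Phi_n-1)(h)|\lessapprox\sqrt{n/s}+1/s.$$
The derivatives of $\Phi_n$ up to order $d+3$ are bounded by a power of $T$. Hence so is the Lipschitz constant of $\Gamma(\Phi_n-1)$, and a net makes the bound uniform in $h$.

Write $\Phi^{(s)}$ for $\Phi_n$. It is nonnegative, vanishes on $X$, and is at least 1 where $\operatorname{dist}(x,X)\ge2s$. Take
$$W=\sum_s\sqrt s\,\Phi^{(s)},\qquad a_W=\sum_s\sqrt s\,\Gamma(\Phi^{(s)}-1).$$
There are $O(L)$ scales and $n\le1/r$, so the claims follow. $\square$

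Fix $X$ satisfying Lemmas 1 and 4. Call a hyperplane *near* if it meets some $D_j$. The next lemma removes all weight from near hyperplanes while preserving inner products with $V$.

**Lemma 5.** *For every bounded $a$ there is $a^\flat$, vanishing on near hyperplanes, such that*
$$\|a^\flat\|_\infty\le4\|a\|_\infty,\qquad a-a^\flat\perp V,\qquad|\langle a-a^\flat,\psi_{xy}\rangle|\lessapprox r\|a\|_\infty\quad(x,y\in\Omega).$$

*Proof.* Cut $[-2,2]$ into intervals of equal length $\ell\in[4L^2r,8L^2r]$. Since $\ell+2r\le1/n$, Lemma 1(b) shows that for each $\theta$ at most half of each interval is near.

Define $Ua(\theta,\cdot)$ by spreading the integral of $a(\theta,\cdot)$ over each interval uniformly on the part that is not near. Then $\|Ua\|_\infty\le2\|a\|_\infty$. Also $|\langle a-Ua,\psi_x\rangle|\le3\ell\|a\|_\infty$, because only the interval containing $\theta\cdot x$ contributes.

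Put $v_j=\langle a-Ua,\psi_{x_j}\rangle$ and $Sa=\Gamma G_v$. By (4), $\|Sa\|_\infty\lessapprox nr\|a\|_\infty$, so $\|Sa\|_\infty\le\frac12\|a\|_\infty$. The function $(I-U-S)a$ is orthogonal to $V$, and its inner product with any $\psi_{xy}$ is at most $12\ell\|a\|_\infty$ in absolute value.

Take $a^\flat=\sum_{i\ge0}US^ia$. Then $a-a^\flat=\sum_{i\ge0}(I-U-S)S^ia$, and the claims follow. $\square$

**Lemma 6.** *There is $a\perp V$ with $\|a\|_\infty\le1$ such that:*

*(i) if $h=(\theta,t)$ meets $D_j$, then $a(h)$ is $0$ or $\operatorname{sign}(t-\theta\cdot x_j)$;*

*(ii) if $x\in\Omega$ has nearest point $x_j$, at distance $s\ge r$, then $L^{-A/4}\sqrt{rs}\lessapprox\langle a,\psi_{xx_j}\rangle$.*

*Proof.* Say that $j$ is *isolated* for $\theta$ if $|\theta\cdot(x_j-x_l)|>2r$ for all $l\ne j$. Let $b(\theta,t)=\operatorname{sign}(t-\theta\cdot x_j)$ if $j$ is isolated and $|t-\theta\cdot x_j|\le r$, and let $b=0$ otherwise. Then $b$ satisfies (i), and
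$$F(x):=\langle b,\psi_x\rangle=-\int\sum_{j\text{ isolated}}\big(r-|\theta\cdot(x-x_j)|\big)_+\,d\sigma.$$
We have $\sigma(|\theta\cdot z|\le2r)\le Cr/|z|$. By Lemma 1(d) and $nr\le L^{-A}$, uniformly,
$$v_j:=F(x_j)+r=o(r),\qquad F(x)\ge-r+c_1r-o(r)\quad\text{if }\operatorname{dist}(x,X)\ge r,$$
where $c_1=\int|\theta_1|\,d\sigma$.

Let $\epsilon=\sqrt r\,L^{-A/4}$ and $a'=\epsilon a_W-\Gamma G_v$. By Lemma 4 and (4), $\|a'\|_\infty\lessapprox L^{-A/4}$. Set $a=b+(a')^\flat$. The two summands have disjoint supports, so $\|a\|_\infty\le1$ and (i) holds.

The function $F-G_v+\epsilon W$ equals $-r$ on $X$, so $a\perp V$. In the situation of (ii), Lemma 5 gives
$$\langle a,\psi_{xx_j}\rangle\ge c_1r-o(r)+\epsilon W(x).$$
For $s<2r$ use the first term. For $s\ge2r$ use the last, together with $s\le L\Delta$. $\square$

We now pass from integrals over all hyperplanes to the sampled ones.

**Lemma 7.** *Fix a function $a$ with $\|a\|_\infty\le1$, which may depend on $X$. Overwhelmingly there is $f(x)=\sum_i\alpha_i\psi_x(h_i)$, with $|\alpha_i|\lessapprox1/T$, such that:*

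*(i) if $h_i$ is near, then $\alpha_i$ is a nonnegative multiple of $a(h_i)$;*

*(ii) the error $|f(x)-f(y)-\langle a,\psi_{xy}\rangle|$ is at most $T^{-10}$ for $x,y\in X$, and is $\lessapprox\sqrt{|x-y|/T}+1/T$ for all $x,y\in\Omega$.*

*Proof.* Form $J=\lceil L\rceil$ disjoint batches of $T'=\lfloor T/J\rfloor$ hyperplanes. Start from $b_0=a$. For $\nu=1,\dots,J$ define
$$E_\nu(u)=\frac1{T'}\sum_{i\text{ in batch }\nu,\ h_i\in\Lambda}\frac{b_{\nu-1}(h_i)\,u(h_i)}{\varphi(h_i)},\qquad e_\nu(u)=E_\nu(u)-\langle b_{\nu-1},u\rangle.$$
Let $a_\nu\in V$ satisfy $\langle a_\nu,u\rangle=-e_\nu(u)$ for all $u\in V$, and put $b_\nu=a_\nu^\flat$. Finally let $f(x)=\sum_\nu E_\nu(\psi_x)$. Only the first batch gives weight to near hyperplanes, so (i) holds.

Condition on the earlier batches. For each fixed $u$, overwhelmingly
$$|e_\nu(u)|\lessapprox\|b_{\nu-1}\|_\infty\big(\|u\|_2/\sqrt T+\|u\|_\infty/T\big).\tag{5}$$
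Let $K_h\in V$ represent evaluation at $h$. By Lemma 3, $\|K_h\|_2^2\le\kappa$ and $\|K_h\|_\infty\le\kappa$. There are at most $(n+1)^{d+1}$ different $K_h$, because $K_h$ depends only on how $h$ splits $X$. Since $a_\nu(h)=-e_\nu(K_h)$, (5) gives
$$\|a_\nu\|_\infty\lessapprox L^{-A}\|b_{\nu-1}\|_\infty.$$
Hence $\|b_\nu\|_\infty\le L^{-\nu}$ and $\sum_\nu\|a_\nu\|_\infty\lessapprox L^{-A}$. In particular $|\alpha_i|\lessapprox1/T$.

Let $P$ be the orthogonal projection onto $V$, and let $u=\psi_{xy}$. Using $\langle a_\nu,u\rangle=-e_\nu(Pu)$, we obtain
$$f(x)-f(y)-\langle a,u\rangle=\sum_{\nu=1}^J\big[e_\nu(u-Pu)+\langle b_\nu-a_\nu,u\rangle\big]-\langle b_J,u\rangle.$$
The last term is at most $3L^{-J}\le T^{-10}$ in absolute value. If $x,y\in X$, then $u\in V$ and the sum vanishes.

In general, $\|u-Pu\|_2^2\le|x-y|$ and $\|u-Pu\|_\infty\le1+\sqrt{\kappa|x-y|}$, with $\kappa\le T$. Also $\sum_\nu|\langle b_\nu-a_\nu,u\rangle|\lessapprox rL^{-A}=1/T$ by Lemma 5. So (5) proves (ii) for $x,y$ in a $1/T$-net of $\Omega$.

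Overwhelmingly, at most $L^2$ of the $h_i$ pass within $1/T$ of any net point. Replacing a point by its nearest net point thus changes $f$ by $\lessapprox1/T$, and changes $\langle a,\psi_x\rangle$ by at most $1/T$. This gives (ii) on all of $\Omega$. $\square$

**Completion of the proof.** Apply Lemma 7 to the function of Lemma 6, and put $g=T(f-f(x_1))$. Then
$$|g(x_j)|\le T^{-9},\qquad g\ge g(x_j)\text{ on }D_j,\qquad g\ge1\text{ on }\Omega\setminus\textstyle\bigcup_jD_j.$$
The second property holds term by term, by part (i) of both lemmas. For the third, at distance $s\ge r$ from $X$ the sampling error is $\lessapprox L^{-A/2}\sqrt{rs}$. For large $A$ this is less than half the lower bound of Lemma 6(ii), and that lower bound exceeds $4/T$.

Apply Lemma 7 also to each $(\Gamma\beta_j)^\flat/T$, which has sup norm at most 1 by (4). Multiply by $T$ and add a constant. We get functions $g_j$ that are constant on each $D_l$ and satisfy
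$$|g_j(x_l)-\mathbf 1\{j=l\}|\le T^{-9},\qquad\|g_j\|_\infty\lessapprox T.$$
Both $g$ and the $g_j$ are affine functions of the answers, with coefficients $\lessapprox1$.

First suppose $\mu(\Omega)=1$. Put
$$\eta=\|\mathbf q(\mu)-\mathbf q^\star\|_1,\qquad\zeta=\mu\big(\Omega\setminus\textstyle\bigcup_jD_j\big),\qquad E=\sum_j|\mu(D_j)-w_j|.$$
Integrating $g$ against $\mu-\mu^\star$ gives $\zeta\lessapprox\eta+T^{-9}E$. Integrating $g_j$ gives $|\mu(D_j)-w_j|\lessapprox\eta+T\zeta+T^{-9}E$. Summing over $j$, we get $E\lessapprox nT\eta+nT^{-8}E$. Hence $E\le T^2\eta/2$.

Now let $\mu$ be arbitrary. With high probability, each cap contains the normal of some $h_i$ with $1<t_i<5/4$. These hyperplanes have $q_i^\star=0$, so Enclosure gives $\mu(\Omega^c)\le\eta$. Move this mass to the origin. The data error becomes at most $(T+1)\eta$, and the balls of the true types gain at most $\eta$ in total. The sum in Theorem 4.1 is therefore at most $T^2(T+1)\eta/2+\eta\le T^3\eta$. $\blacksquare$

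### B.3 Proof of Theorems 4.2 and 4.3

We return to the $k$ true types, and assume for now that $k\le T/L^{5A}$.

A *link* is a pair $(i,\{j,l\})$, $j\ne l$, such that $h_i$ meets $D_j$ and $D_l$. It is a *conflict* if $h_i$ also separates $x_j$ from $x_l$ and contains a facet of both $R_j$ and $R_l$. Let $N$ be the number of conflicts. Let $N'$ be the number of links that share a type with another link. Call type $j$ *mobile* if some $\mathbf p\in\mathcal I$ gives $R_j$ a mass other than $w_j$.

**Lemma 8.** *With high probability, at most $2N+2N'$ types are mobile, and $N>0$ implies that $\mathbf p^\star$ is not identifiable. For equal weights,*
$$2(N-N')\le k\operatorname{diam}\mathcal I\le2(N+N').$$

*Proof.* By Theorem 4.1 and (1), we may assume that the $D_j$ are disjoint, that $R_j\subset D_j$, and that every $\mu$ fitting the data has $\mu(D_j)=w_j$. For such a $\mu$ and each $i$,
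$$\sum_j\int_{D_j}\big(\psi_x(h_i)-\psi_{x_j}(h_i)\big)\,d\mu(x)=0.\tag{6}$$
Each integrand has a fixed sign. So if mass in $D_j$ crosses $h_i$, then mass in some other ball crosses $h_i$ in the opposite direction.

Let $j$ be mobile. Some of its mass crosses a facet hyperplane $h_i$ of $R_j$. By (6) there is a link $(i,\{j,l\})$ with $x_l$ on the opposite side and $l$ mobile. By the same argument, $l$ belongs to a link whose hyperplane contains a facet of $R_l$. If the two links coincide, they form a conflict. Otherwise the first is counted by $N'$. This bounds the number of mobile types, and hence the diameter.

Conversely, a conflict permits an exchange. The receiving regions touch $R_j$ or $R_l$, so they are unoccupied, because the closed balls are disjoint. The exchange therefore changes $\mathbf p^\star$. At least $N-N'$ conflicts have pairwise disjoint types. With equal weights, performing all their exchanges in full empties two occupied regions per conflict. $\square$

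**Lemma 9.** *Fix $M\ge1$. Consider the event that, for every $i\le M$, $(i,\{2i-1,2i\})$ is a conflict with $x_{2i-1}$ on the positive side of $h_i$. Its probability is $(\gamma^M+o(1))T^{-2M}$.*

*Proof.* Condition on $h_1,\dots,h_M$ and substitute
$$x_{2i-1}=z_i+u_i\theta_i/T,\qquad x_{2i}=z_i'-u_i'\theta_i/T,$$
where $z_i,z_i'\in h_i$ and $0<u_i,u_i'\le L^A$. The Jacobian is $T^{-2M}$. For almost every choice, the $2M$ base points are distinct, and each lies on only one of $h_1,\dots,h_M$.

Magnify space by $T$ around each of the $2M$ types. On bounded windows, the other $T-M$ hyperplanes converge in total variation to independent Poisson processes with the intensities of Section 4. Indeed, $\varphi$ is continuous, and one hyperplane meets two windows with probability $O(T^{-2})$.

The hyperplane $h_i$ contains a facet of a type's region exactly when it meets the open region of that type formed without $h_i$. By (1) the magnified regions are tight. So, for almost all $u_i,u_i'$, the conditional probability of the event tends to
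$$\prod_i\Pr\Big(\sup_{y\in Z_{z_i}}(-\theta_i\cdot y)>u_i\Big)\Pr\Big(\sup_{y\in Z_{z_i'}}\theta_i\cdot y>u_i'\Big).$$
Again by (1), it is at most $C\exp(-c\max_i\max(u_i,u_i'))$.

The factors $\rho(z\pm u\theta/T)$ are bounded and supported in a fixed ball. They converge in measure to $\rho(z)$, since translation is continuous in $L^1$. Dominated convergence now applies. The law of $Z_z$ is symmetric about the origin, so each integral in $u$ equals $\omega_z(\theta)$. The remaining integrals give $\gamma^M$. $\square$

**Overlapping links.** Call two links adjacent if they share a type or a hyperplane. Consider connected families of links that use $v$ types and $e$ hyperplanes, with $v,e$ fixed.

A random type is within $r$ of a given hyperplane with probability at most $Cr$, and the same holds with the roles reversed. Take a spanning tree of the incidence graph and remove its leaves one by one. This shows that the expected number of such families is at most
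$$Ck^vT^er^{v+e-1}=C\,\frac{k^2}T\Big(\frac kT\Big)^{v-2}L^{A(v+e-1)}.\tag{7}$$
For $v=2$ and $e\ge2$ there is a better bound. A hyperplane meets both $D_j$ and $D_l$ with conditional probability at most $Cr^2/(r+|x_j-x_l|)$, and $\mathbb E(r+|x_j-x_l|)^{-2}\le CL$. The expected number is then at most
$$Ck^2T^eLr^{e+2}=C\,\frac{k^2}T\cdot\frac{L^{A(e+2)+1}}T.\tag{8}$$
Two adjacent links have $(v,e)\in\{(3,1),(4,1),(3,2),(2,2)\}$. Since $k\le T/L^{5A}$, the expected number of adjacent pairs is $o(k^2/T)$. In particular $\mathbb EN'=o(k^2/T)$.

**Proof of Theorem 4.2.** Let $\beta<\infty$. By Lemma 9, tuples of pairwise nonadjacent conflicts contribute $(\gamma\beta)^M+o(1)$ to the $M$-th factorial moment of $N$.

Every other tuple has a connected component with at least two links. By (7) and (8), that component contributes at most $T^{-1/2}$ times a power of $L$. Each remaining component contributes at most a power of $L$. These tuples are therefore negligible, and $N$ converges in law to a Poisson variable with mean $\gamma\beta$.

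Also $N'=0$ with high probability. By Lemma 8, identifiability coincides with $\{N=0\}$ outside an event of probability $o(1)$.

For $\beta=\infty$, note that non-identifiability persists when types are added. If a subpopulation $\mathbf p$ has an alternative $\mathbf p'$, then $\mathbf p^\star+\varepsilon(\mathbf p'-\mathbf p)\in\mathcal I$ for small $\varepsilon>0$. The claim follows from the case of arbitrarily large finite $\beta$. $\blacksquare$

**Proof of Theorem 4.3.** (i) Put $\lambda=\gamma k^2/T$, which tends to infinity. Lemma 9 with $M=1,2$ and the bound on adjacent pairs give
$$\mathbb EN=(1+o(1))\lambda,\qquad\mathbb EN^2=(1+o(1))\lambda^2.$$
So $N/\lambda\to1$ and $N'/\lambda\to0$ in probability. Apply Lemma 8.

(ii) By Carathéodory's theorem, some $\mathbf p\in\mathcal I$ is supported on at most $T+1$ regions. Their total $\mathbf p^\star$-mass is at most $\sqrt{T+1}\,\|\mathbf p^\star\|_2$.

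Two types share a region with probability at most $\mathbb Ee^{-cT|x_1-x_2|}\le CT^{-d}$. Hence $\mathbb E\|\mathbf p^\star\|_2^2\le1/k+CT^{-d}=o(1/T)$. It follows that $\mathrm{TV}(\mathbf p,\mathbf p^\star)\to1$ in probability. $\blacksquare$

### B.4 Proof of Theorem 5.1

Here $T=\binom m2$, and we put $s=m^{-2}\log^2m$.

**Lemma 10.** *Fix $x\in B(0,1)$ and a subset $\Theta$ of a cap with at least half its measure. With probability at least $1-Ce^{-c\log^2m}$, some bisector, suitably oriented, has $\theta\in\Theta$ and $0<t-\theta\cdot x<s$.*

*Proof.* Let $e$ be the center of the cap. Reveal half of the items in order. Keep an item $y$ if $y\in B(x-e,1/4)$ and $|y-x|$ differs by more than $4s$ from the corresponding distance of every item already kept. Each item is kept with conditional probability at least $c-Cms$. So we keep at least $c'm$ items, except with exponentially small probability.

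For a kept $y$, consider its reflections $y+2(t-\theta\cdot y)\theta$ in the hyperplanes described in the lemma. For each $\theta\in\Theta$, the radius $2(t-\theta\cdot y)$ ranges over an interval of length $2s$ in $[1,3]$. The reflections thus fill a set of Gaussian measure at least $cs$.

Their distances from $x$ are within $2s$ of $|y-x|$, so different kept items give disjoint sets. Each unrevealed item lands in the union with probability at least $cms$. All of them miss it with probability at most $e^{-cm^2s}$. $\square$

**Proof of (i).** The bisectors of $\lfloor m/2\rfloor$ disjoint pairs are independent. Apply Theorem 4.1 to them, and let $r\ge s$ be the resulting radius. With high probability, every $\mu$ fitting the data has $\mu(D_j)=w_j$ for all $j$. So (6) holds for all $T$ bisectors.

By Lemma 1(d), the directions with $|\theta\cdot(x_j-x_l)|\le2r$ for some $l\ne j$ have measure $o(1)$, uniformly in $j$. Condition on the types, remove these directions from each cap, and apply Lemma 10 at $x_j$. The bisectors obtained meet no ball other than $D_j$. By (6), no mass crosses them. By Enclosure, the mass of $D_j$ lies in $B(x_j,2s)$.

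The expected number of bisectors meeting two of these smaller balls is at most $Cm^2k^2s^2\to0$. If there is none, then (6) shows that no mass crosses any bisector. Hence $\mathcal I=\{\mathbf p^\star\}$.

**Proof of (ii).** Non-identifiability persists when types are added, so we may assume $k\le m\log m$. With high probability the balls $B(x_j,2s)$ are disjoint and, by Lemma 10, contain the regions $R_j$. As in Lemma 8, any exchange then changes $\mathbf p^\star$.

Let $Y_i^\pm$ be the set of points on the $\pm$ side of $h_i$ whose unique nearest bisector is $h_i$. The region of such a point has a facet in $h_i$. It therefore suffices to find an $i$ for which both $Y_i^+$ and $Y_i^-$ contain a type.

Choose $c_0>0$ such that $\Pr(\int_{h_i}\rho>3c_0)>3c_0$. Fix $\varepsilon>0$, and let $S_i^\pm$ be the slabs of width $\varepsilon/T$ on the two sides of $h_i$. By Lebesgue differentiation, $(T/\varepsilon)\rho(S_i^\pm)\to\int_{h_i}\rho$ in probability. Combine this with Markov's inequality and the law of large numbers for U-statistics. With high probability, at least $2c_0T$ indices satisfy $\rho(S_i^\pm)\ge2c_0\varepsilon/T$ for both signs.

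If $x$ is within $u$ of the bisector of items $y,y'$, then $\big||y-x|-|y'-x|\big|\le2u$. Given $x$ and all items except $y'$, this has probability at most $Cu$. Every other pair contains an item outside pair $i$, so
$$\mathbb E\rho(S_i^\pm\setminus Y_i^\pm)\le T(C\varepsilon/T)^2.$$
By Markov's inequality, with probability at least $1-C\varepsilon/c_0^2-o(1)$ there are $c_0T$ indices with $\rho(Y_i^\pm)\ge c_0\varepsilon/T$ for both signs.

Condition on such items, and examine only a Poisson$(k/2)$ number of types. This number is at most $k$ with high probability. The sets $Y_i^\pm$ are disjoint, so their counts are independent. The probability that no index is hit on both sides is at most
$$\exp\Big(-c_0T\big(1-e^{-c_0\varepsilon k/(2T)}\big)^2\Big),$$
which tends to 0 because $k^2/T\to\infty$. Letting $\varepsilon\to0$ completes the proof. $\blacksquare$
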